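\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\A}{\mathbf{A}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Adaptive Langevin Dynamics Revisited:\\ A Short Proof of Convergence to Local Minima}
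\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sang and Liu (2018) state that adaptive stochastic gradient Langevin dynamics (ASGLD) and its noise-free version ASG reach a local minimum in $\tilde O(\log d/\epsilon^4)$ iterations, and that $\tilde O(\log d/\epsilon^2)$ iterations suffice with full gradients or growing batches. We show that this is false as printed, and we give a short proof of a corrected theorem. ASG can fail altogether. The three Langevin algorithms need $\tilde O(\epsilon^{-p}+\log^p d)$ iterations, where $p=4$ for constant batches and $p=2$ otherwise, and the exponent of $\log d$ is sharp. For stochastic gradients this bound assumes Lipschitz sample gradients. Without that assumption we obtain the same rate in $\epsilon$, with an additive term polynomial in $d$. The main proof rests on one Cauchy--Schwarz inequality, which bounds negative curvature by the length of the trajectory.
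\end{abstract}

\section{Introduction}\label{sec:intro}

{\bf Background and motivation:}
Training a model often amounts to solving
\[
\min_{\x\in\R^d} f(\x),\qquad f(\x)\triangleq\frac1n\sum_{i=1}^nF(\x,\xi_i),
\]
with $F$ smooth and non-convex and with $d$ large. A small gradient does not distinguish a local minimum from a saddle point, so gradient methods are often supplemented with noise. The ASGLD framework of \citet{sang} scales both the gradient and a Gaussian noise term by powers of the AdaGrad matrix \citep{duchi}.

Their main result, Theorem~4.8, concerns objectives whose saddle points are all $\gamma$-strict. It asserts convergence to a local minimum in $\tilde O(\log d/\epsilon^4)$ iterations for balanced ASGLD and ASG, and in $\tilde O(\log d/\epsilon^2)$ iterations for the full-gradient and growing-batch versions. Standard saddle point analyses do not cover these algorithms, since their noise decays and their scaling matrix depends on the whole past.

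{\bf Our approach and contributions:}
We deduce second-order convergence from first-order convergence. To see the idea, consider gradient descent with additive Gaussian noise. As in \citet{jin17,jin21}, run two copies whose noise differs along the direction of most negative curvature at $\x_k$, here in step $k$ only. Their difference obeys $\bu_{j+1}=(\I-\eta\bH_j)\bu_j$, where $\bH_j$ is an averaged Hessian. Every symmetric matrix $\A$ satisfies
\[
\|\A\bu\|^2\le\|\bu\|\,\|\A^2\bu\| .
\]
Hence the growth factor $\|\bu_{j+1}\|/\|\bu_j\|$ can fall only by as much as $\eta\bH_j$ changes, and that change is controlled by the distance travelled. The total growth over $T$ steps is at most polynomial. This gives an estimate of the form
\begin{equation}\label{eq:idea}
\E[\text{negative curvature at }\x_k]\ \lesssim\ \frac{\text{a logarithm}}{T}+\E[\text{length of the next $T$ steps}].
\end{equation}
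First-order convergence says that the average step is short. Averaging \eqref{eq:idea} over $k$ and choosing $T$ finishes the proof. Our results are the following.

\begin{itemize}
\item For the three Langevin algorithms we prove a bound of $\tilde O(\epsilon^{-p}+\log^pd)$ iterations at fixed $\gamma$, for every $\eta<1/M$ and with noise variance $\sigma^2=1/d$. The proof has no division into large and small gradients, no localization and no stopping times. Its only concentration bound is Chebyshev's inequality.

\item For stochastic gradients, that bound uses Lipschitz sample gradients, which Sang and Liu do not assume. Under their hypotheses alone we prove their rate $\tilde O(\epsilon^{-p})$ up to an additive term polynomial in $d$. We do not obtain a polylogarithmic term in that case.

\item The printed theorem cannot be proved at full strength. A single example shows that ASG must be removed from it, that $\sigma$ must shrink with $d$, and that $\log d$ must be replaced by $\log^pd$.
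\end{itemize}

Section~\ref{sec:related} compares our argument with earlier ones, and Section~\ref{sec:alg} defines the algorithms. Section~\ref{sec:main} states the results and Section~\ref{sec:concl} concludes. All proofs are in the appendices. The main proof occupies Appendices~\ref{app:prelim}--\ref{app:second}.

\section{Related work}\label{sec:related}

With access to Hessians, cubic regularization finds approximate local minima at a dimension-free rate \citep{nesterov}. For first-order methods, \citet{pemantle} and \citet{brandiere} showed that noise prevents convergence to unstable points. The discounted martingale in Appendix~\ref{app:general} is a device from that literature. Bounds polynomial in $d$ were proved by \citet{ge} for noisy SGD, and by \citet{zhang17} and \citet{chen} for Langevin dynamics. \citet{staib} analyzed a variant of RMSProp that occasionally takes large steps.

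The closest work, and the simplest earlier proof of a polylogarithmic bound that we know, is that of \citet{jin21}, which streamlines \citet{jin17}. It first shows that a trajectory either decreases $f$ or stays in a small ball. It then shows, by an induction against a frozen Hessian, that two coupled trajectories cannot both stay there. The radius, the escape time, the required decrease and the noise level are tuned together, and the stochastic case also uses sub-Gaussian martingale bounds. \citet{avdiukhin} follow the same plan. \citet{zhang21} obtain fewer logarithms by changing the algorithm to include a search for negative curvature.

We take the reflection coupling and the Lipschitz assumption on sample gradients from Jin et al., who also pay a polynomial factor in $d$ without that assumption. Lemma~\ref{lem:growth} replaces their localization, their induction and their accounting of the decrease at each saddle. That lemma is a discrete form of the classical logarithmic convexity method \citep{agmon}. We have not seen it applied to saddle point escape. Table~\ref{tbl} compares the resulting bounds.

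\begin{table}[ht]
\centering
\caption{Iterations for gradient norm $\epsilon$ and negative curvature $\sqrt\epsilon$. The first two rows are as tabulated by \citet{zhang21}. They depend logarithmically on the failure probability, whereas ours depend polynomially on it.}\label{tbl}
\smallskip
\begin{tabular}{llll}
\hline
Source & Method & Full gradient & Lipschitz samples\\
\hline
\citet{jin17,jin21} & tuned step and noise & $\tilde O(\log^4d/\epsilon^2)$ & $\tilde O(\log^{15}d/\epsilon^4)$\\
\citet{zhang21} & curvature search & $\tilde O(\log d/\epsilon^{7/4})$ & $\tilde O(\log^2d/\epsilon^4)$\\
Theorem~\ref{thm:main} & adaptive Langevin & $\tilde O(\log^2d/\epsilon^2)$ & $\tilde O(\log^4d/\epsilon^4)$\\
\hline
\end{tabular}
\end{table}

\section{The adaptive Langevin framework}\label{sec:alg}

{\bf Notation:}
The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|Z\|_{L^2}=(\E\|Z\|^2)^{1/2}$. The symbol $\star$ denotes the entrywise product. The negative curvature at $\x$ is
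\[
\lambda(\x)\triangleq\max\{0,-\lambda_{\min}(\nabla^2f(\x))\}.
\]
We write $A\lesssim B$ or $A=O(B)$ for an inequality up to a constant, and $A\asymp B$ if it holds in both directions. Constants may depend on those in the assumptions, on the parameters $\eta,\delta,b$ below, and on an upper bound for $d\sigma^2$. In particular, they are independent of $d$ when $\sigma^2=1/d$. As in \citet{sang}, $\tilde O(B)$ hides only powers of $\log B$.

\begin{algorithm}[ht]
\caption{ASGLD with noise exponent $\beta=1$ \citep{sang}}\label{alg}
\begin{algorithmic}
\REQUIRE $\x_1$, $\eta>0$, $\delta>0$, $\sigma\ge0$, $\alpha\in\{0,1\}$; set $\D_1=\delta\I$.
\FOR{$k=1,2,\dots$}
\STATE 1. Let $G_k$ be the average of $\nabla F(\x_k,\xi)$ over $B_k$ fresh independent samples $\xi$.
\STATE 2. Draw an independent $\e_k\sim N(0,\sigma^2\I)$.
\STATE 3. Set $\x_{k+1}=\x_k-\eta\D_k^{-\alpha/2}G_k+\sqrt{2\eta}\,\D_k^{-1/2}\e_k$.
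\STATE 4. Set $\D_{k+1}=\D_k+\mathrm{Diag}\{G_k\star G_k\}+\delta\I$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} contains all four methods of Sang and Liu's theorem.\footnote{Their displays index the adaptive matrix in slightly different ways. We follow their equation (3), with the initial value $\delta\I$ so that the first step is defined.} The three \emph{Langevin algorithms} have $\sigma>0$:
\begin{itemize}
\item \emph{balanced ASGLD}, with $\alpha=1$ and constant $B_k$;
\item \emph{ASGLD-batch}, with $\alpha=0$ and $B_k\ge bk$ for some $b>0$;
\item \emph{balanced AGLD}, with $\alpha=0$ and $G_k=\nabla f(\x_k)$.
\end{itemize}
The fourth method, \emph{ASG}, has $\alpha=1$ and $\sigma=0$.

For an integer $K\ge2$, the output is $\x_R$, where $R$ is uniform on $\{K,\dots,2K-1\}$ and independent of the run. We put
\[
p\triangleq2+2\alpha,\qquad \epsilon_K\triangleq K^{-1/p}\sqrt{\log K}.
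\]

\section{Main theoretical results}\label{sec:main}

\subsection{Convergence analysis}

The following three assumptions are those of \citet{sang}. We make explicit the lower bound on $f$, which they use tacitly and which excludes linear objectives.

\begin{assumption}[Smoothness]\label{as1}
The maps $f$, $\nabla f$ and $\nabla^2f$ are Lipschitz with constants $L$, $M$ and $\rho$, and $f(\x_1)-\inf f\le\Delta$.
\end{assumption}

\begin{assumption}[Mean and variance]\label{as2}
At every $\x$, the stochastic gradient $G$ from a batch of size $B$ satisfies $\E G=\nabla f(\x)$ and $\E\|G-\nabla f(\x)\|^2\le C/B$.
\end{assumption}

\begin{assumption}[Tails]\label{as3}
There are $C',C''>0$ such that $\Pr(\|\nabla F(\x,\xi)\|>t)\le C'e^{-C''t^2}$ for all $\x$ and $t>0$.
\end{assumption}

We use Assumption~\ref{as3} only to bound fourth moments. The first-order rate follows from the usual descent argument \citep{ghadimi}.

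\begin{theorem}\label{thm:first}
Under Assumptions~\ref{as1}--\ref{as3}, with $\eta<1/M$, all four methods satisfy $\E\|\nabla f(\x_R)\|^2\lesssim\epsilon_K^2$.
\end{theorem}

\subsection{Saddle point escape analysis}

\begin{definition}
A point $\x$ is an \emph{$(\epsilon,\gamma)$-local minimum} if $\|\nabla f(\x)\|\le\epsilon$ and $\lambda(\x)<\gamma$.
\end{definition}

In Sang and Liu's terms, this is an $\epsilon$-first-order stationary point that is not a $\gamma$-strict saddle, which is what convergence to a local minimum means in their argument. If every stationary point other than a local minimum is $\gamma$-strict, then by compactness the $(\epsilon,\gamma/2)$-local minima in any bounded set approach true local minima as $\epsilon\to0$. Our bounds do not otherwise need strictness.

\begin{assumption}[Lipschitz sample gradients]\label{as4}
Each map $\nabla F(\cdot,\xi_i)$ is $M'$-Lipschitz.
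\end{assumption}

For AGLD this is no restriction, since we may take $n=1$ and $F=f$. The next theorem is the precise outcome of \eqref{eq:idea}.

\begin{theorem}\label{thm:second}
Under Assumptions~\ref{as1}--\ref{as4}, with $\eta<1/M$, the three Langevin algorithms satisfy
\[
\E\,\lambda(\x_R)\lesssim\sqrt{\epsilon_K\log(K+1/\sigma)} .
\]
\end{theorem}

A separate short argument dispenses with Assumption~\ref{as4}, at the cost of a power of $1/\sigma$.

\begin{proposition}\label{prop:general}
Under Assumptions~\ref{as1}--\ref{as3}, with $\eta<1/M$ and $\gamma\in(0,1]$, the three Langevin algorithms satisfy $\Pr(\lambda(\x_R)\ge\gamma)\lesssim(\sigma\gamma)^{-3}\epsilon_K\log^4K$.
\end{proposition}

Together these give the corrected form of Sang and Liu's Theorem~4.8.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as1}--\ref{as3} hold, and let $\eta<1/M$, $\sigma^2=1/d$ and $\epsilon,\gamma\in(0,1/2]$. Fix $\zeta\in(0,1)$. For each of the three Langevin algorithms, $\x_R$ is an $(\epsilon,\gamma)$-local minimum with probability at least $1-\zeta$ for all $K\ge K_0$, where
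\begin{enumerate}
\item[(a)] $K_0=\tilde O\big(\epsilon^{-p}+(\gamma^{-2}\log d)^p\big)$ for AGLD, and for the other two under Assumption~\ref{as4};
\item[(b)] $K_0=\tilde O\big(\epsilon^{-p}+(\gamma^{-3}d^{3/2})^p\big)$ in all cases.
\end{enumerate}
The constants here also depend on $\zeta$.
\end{theorem}

\begin{proof}
Let $c>0$ be a small constant. By Theorem~\ref{thm:first} and Markov's inequality, $\Pr(\|\nabla f(\x_R)\|>\epsilon)\le\zeta/2$ once $\epsilon_K\le c\zeta\epsilon$. Similarly, Theorem~\ref{thm:second} gives $\Pr(\lambda(\x_R)\ge\gamma)\le\zeta/2$ once $\epsilon_K\log(K+\sqrt d)\le c\zeta^2\gamma^2$. Proposition~\ref{prop:general} gives the same once $\epsilon_K\log^4K\le c\zeta\gamma^3d^{-3/2}$. Solving for $K$ proves (a) and (b).
\end{proof}

We make two remarks. i) For fixed $d$ and $\gamma$, part (b) gives the stated rates $\tilde O(\epsilon^{-4})$ and $\tilde O(\epsilon^{-2})$ under the original hypotheses. The same proof gives these rates for any fixed $\sigma>0$. ii) For fixed $\gamma$, part (a) implies the printed bound $\tilde O(\log d/\epsilon^p)$ whenever $\epsilon\le1/\log d$. It implies that bound for all $\epsilon$ if $\tilde O$ is allowed to hide powers of $\log d$.

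The last theorem shows what fails in the printed statement. It uses exact gradients, so Assumptions~\ref{as2}--\ref{as4} hold automatically.

\begin{theorem}\label{thm:lower}
There are absolute constants $L,M,\rho,\Delta,\gamma_0>0$ with the following property. Fix $\eta\in(0,1/M)$ and $\delta>0$. For all large $d$ there is a function $f$ on $\R^d$ that satisfies Assumption~\ref{as1} with $\x_1=0$, whose stationary points are all local minima or $\gamma_0$-strict saddles, and for which the following hold.
\begin{enumerate}
\item[(a)] No iterate of ASG is a $(\frac12,\frac14)$-local minimum.
\item[(b)] For each Langevin algorithm and any $\sigma=\sigma(d)>0$, with probability tending to one as $d\to\infty$, none of the first $c\log^pd$ iterates is a $(\frac12,\frac14)$-local minimum. Here $c=c(\eta,\delta)>0$.
\item[(c)] If $\sigma\ge d^{-1/4}$, then (b) holds for the first $d^{1/4}$ iterates.
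\end{enumerate}
\end{theorem}

By Assumption~\ref{as1}, these iterates stay a constant distance from every local minimum. Thus the printed bound fails for all four methods at fixed $\epsilon$, and the exponent of $\log d$ in Theorem~\ref{thm:main}(a) is optimal for these algorithms.

\section{Conclusion}\label{sec:concl}

Along a noisy gradient trajectory, negative curvature is bounded on average by the distance travelled plus a small logarithmic term. This turns the first-order rate of the adaptive Langevin algorithms into a second-order rate with the sharp power of $\log d$. We have not settled whether a polylogarithmic bound holds for stochastic gradients without Assumption~\ref{as4}.

\begin{thebibliography}{99}
\small
\bibitem[Agmon and Nirenberg(1967)]{agmon} S.~Agmon and L.~Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. \emph{Comm. Pure Appl. Math.} 20, 1967.
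\bibitem[Avdiukhin et al.(2024)]{avdiukhin} D.~Avdiukhin, M.~Dinitz, C.~Fan and G.~Yaroslavtsev. Noise is all you need: private second-order convergence of noisy SGD. arXiv:2410.06878, 2024.
\bibitem[Brandi\`ere and Duflo(1996)]{brandiere} O.~Brandi\`ere and M.~Duflo. Les algorithmes stochastiques contournent-ils les pi\`eges? \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 32, 1996.
\bibitem[Burkholder(1973)]{burkholder} D.~L. Burkholder. Distribution function inequalities for martingales. \emph{Ann. Probab.} 1, 1973.
\bibitem[Chen et al.(2020)]{chen} X.~Chen, S.~S. Du and X.~T. Tong. On stationary-point hitting time and ergodicity of stochastic gradient Langevin dynamics. \emph{JMLR} 21, 2020. arXiv:1904.13016.
\bibitem[Du et al.(2017)]{du} S.~S. Du, C.~Jin, J.~D. Lee, M.~I. Jordan, B.~P\'oczos and A.~Singh. Gradient descent can take exponential time to escape saddle points. \emph{NeurIPS}, 2017.
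\bibitem[Duchi et al.(2011)]{duchi} J.~Duchi, E.~Hazan and Y.~Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{JMLR} 12, 2011.
\bibitem[Ge et al.(2015)]{ge} R.~Ge, F.~Huang, C.~Jin and Y.~Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. \emph{COLT}, 2015.
\bibitem[Ghadimi and Lan(2013)]{ghadimi} S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM J. Optim.} 23, 2013.
\bibitem[Jin et al.(2017)]{jin17} C.~Jin, R.~Ge, P.~Netrapalli, S.~M. Kakade and M.~I. Jordan. How to escape saddle points efficiently. \emph{ICML}, 2017. arXiv:1703.00887.
\bibitem[Jin et al.(2021)]{jin21} C.~Jin, P.~Netrapalli, R.~Ge, S.~M. Kakade and M.~I. Jordan. On nonconvex optimization for machine learning: gradients, stochasticity, and saddle points. \emph{J. ACM} 68, 2021. arXiv:1902.04811.
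\bibitem[Neishtadt(1987)]{neishtadt} A.~I. Neishtadt. Persistence of stability loss for dynamical bifurcations I. \emph{Differential Equations} 23, 1987.
\bibitem[Nesterov and Polyak(2006)]{nesterov} Y.~Nesterov and B.~T. Polyak. Cubic regularization of Newton method and its global performance. \emph{Math. Program.} 108, 2006.
\bibitem[Pemantle(1990)]{pemantle} R.~Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Ann. Probab.} 18, 1990.
\bibitem[Sang and Liu(2018)]{sang} H.~Sang and J.~Liu. Adaptive stochastic gradient Langevin dynamics: taming convergence and saddle point escape time. arXiv:1805.09416, 2018.
\bibitem[Staib et al.(2019)]{staib} M.~Staib, S.~J. Reddi, S.~Kale, S.~Kumar and S.~Sra. Escaping saddle points with adaptive gradient methods. \emph{ICML}, 2019. arXiv:1901.09149.
\bibitem[Zhang and Li(2021)]{zhang21} C.~Zhang and T.~Li. Escape saddle points by a simple gradient-descent based algorithm. \emph{NeurIPS}, 2021. arXiv:2111.14069.
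\bibitem[Zhang et al.(2017)]{zhang17} Y.~Zhang, P.~Liang and M.~Charikar. A hitting time analysis of stochastic gradient Langevin dynamics. \emph{COLT}, 2017.
\end{thebibliography}

\appendix

\section{Preliminaries}\label{app:prelim}

\begin{lemma}\label{lem:growth}
Let $\A_0,\dots,\A_T$ be self-adjoint operators on a finite-dimensional real inner product space. Suppose that $\bu_1\ne0$, that $\A_0\bu_1=q_0\bu_1$, and that $\|\bu_{t+1}-\A_t\bu_t\|\le r_t\|\bu_t\|$ with $r_t\ge0$ for $1\le t\le T$. Then
\[
q_0\le\left(\frac{\|\bu_{T+1}\|}{\|\bu_1\|}\right)^{1/T}+\sum_{t=1}^T\big(\|\A_t-\A_{t-1}\|+2r_t\big).
\]
\end{lemma}

\begin{proof}
Let $S$ be the sum. We may assume $q_0>S$. Put $q_t=\|\bu_{t+1}\|/\|\bu_t\|$, so that $q_1\ge q_0-\|\A_1-\A_0\|-r_1$. By self-adjointness and Cauchy--Schwarz,
\[
\|\bu_t\|\,\|\A_t\bu_{t+1}\|\ge\langle\A_t\bu_t,\bu_{t+1}\rangle\ge\|\bu_{t+1}\|^2-r_t\|\bu_t\|\,\|\bu_{t+1}\|.
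\]
As long as the vectors are nonzero, this says $\|\A_t\bu_{t+1}\|\ge(q_t-r_t)\|\bu_{t+1}\|$. Hence
\[
q_{t+1}\ge q_t-r_t-\|\A_{t+1}-\A_t\|-r_{t+1}.
\]
By induction, $q_t\ge q_0-S>0$ for $1\le t\le T$. Multiply these $T$ inequalities.
\end{proof}

We next record some elementary estimates. Let $\mathcal F_j$ be generated by all draws before step $j$, and let $\E_j=\E[\,\cdot\mid\mathcal F_j]$. With $\bP_j=\eta\D_j^{-\alpha/2}$, the update is
\[
\x_{j+1}=\x_j-\bP_j\nabla f(\x_j)+\w_j,\qquad
\w_j=-\bP_j\big(G_j-\nabla f(\x_j)\big)+\sqrt{2\eta}\,\D_j^{-1/2}\e_j .
\]
We have $\D_j\succeq\delta j\I$ and $\E\|\e_j\|^4\le3(d\sigma^2)^2$. By Assumption~\ref{as3} and independence within a batch, $\E_j\|G_j-\nabla f(\x_j)\|^4\lesssim B_j^{-2}$. Thus, for all four methods,
\begin{equation}\label{eq:mom}
\|\bP_j\|\lesssim j^{-\alpha/2},\qquad \E_j\w_j=0,\qquad \E_j\|\w_j\|^4\lesssim j^{-2},\qquad \E_j\|G_j\|^4\lesssim1 .
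\end{equation}

{\bf Blocks.} We group the steps into blocks of length $m$, where
\[
m=\lceil K^{\alpha/2}\rceil,\qquad \nu=K^{-1/p},\qquad\text{so that}\quad \nu^2\le m/K\le2\nu^2 .
\]
When $\alpha=0$, a block is a single step. For $j\ge K$ we have $\|\bP_j\|\lesssim1/m$. Since the $\w_j$ are orthogonal in $L^2$, for $K\le i\le j\le i+m$ we get
\begin{equation}\label{eq:move}
\|\x_j-\x_i\|_{L^2}\lesssim s_i,\qquad s_i^2\triangleq\nu^2+\frac1m\sum_{l=i}^{i+m-1}\E\|\nabla f(\x_l)\|^2 .
\end{equation}

{\bf The adaptive matrix.} We have $\|\D_k\|\le\delta k+\sum_{j<k}\|G_j\|^2$. By \eqref{eq:mom}, this sum is $O(k)$ plus a martingale of variance $O(k)$. Let $\Omega_k=\{\|\D_k\|\le c_0K\}\in\mathcal F_k$, with $c_0$ a large constant. For $k\le3K$, Chebyshev's inequality gives
\begin{equation}\label{eq:good}
\Pr(\Omega_k^c)\lesssim1/K,\qquad\text{and on }\Omega_k,\quad\lambda_{\min}(\bP_k)\gtrsim1/m .
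\end{equation}
The matrix $\bP_k\nabla^2f(\x_k)$ is similar to $\bP_k^{1/2}\nabla^2f(\x_k)\bP_k^{1/2}$. Let $-\mu_k$ be its least eigenvalue. On $\Omega_k\cap\{\lambda(\x_k)>0\}$, the Rayleigh quotient gives
\begin{equation}\label{eq:mu}
\mu_k\ge\lambda_{\min}(\bP_k)\,\lambda(\x_k)\gtrsim\lambda(\x_k)/m .
\end{equation}
Finally, diagonal matrices $\D,\D'\succeq\delta K\I$ satisfy
\begin{equation}\label{eq:lip}
\|\D^{-1/2}-\D'^{-1/2}\|\lesssim K^{-3/2}\|\D-\D'\| .
\end{equation}
Since $\|\D_j-\D_k\|_{L^2}\lesssim j-k$ and $m\lesssim\sqrt K$, it follows that
\begin{equation}\label{eq:drift}
\|\bP_j-\bP_k\|_{L^2}\lesssim T/K\qquad\text{for }K\le k\le j\le k+Tm .
\end{equation}

\section{Proof for Theorem~\ref{thm:first}}\label{app:first}

By smoothness and \eqref{eq:mom},
\[
\E_jf(\x_{j+1})\le f(\x_j)-\nabla f(\x_j)^\top\bP_j\nabla f(\x_j)+\tfrac M2\|\bP_j\nabla f(\x_j)\|^2+O(1/j).
\]
If $\alpha=0$, the third term is at most half the size of the second, because $\eta M<1$. If $\alpha=1$, it is $O(1/j)$, because $\|\nabla f\|\le L$. Summing gives $\sum_{j\le3K}\E[\nabla f(\x_j)^\top\bP_j\nabla f(\x_j)]\lesssim\log K$. Now use \eqref{eq:good}, bounding $\|\nabla f(\x_j)\|$ by $L$ outside $\Omega_j$:
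\[
\sum_{j\le3K}\E\|\nabla f(\x_j)\|^2\lesssim m\log K+1\lesssim K\epsilon_K^2 .
\]
This proves the theorem. It also gives
\begin{equation}\label{eq:avg}
\frac1K\sum_{k=K}^{2K-1}s_{k+a}^2\lesssim\epsilon_K^2\qquad\text{for every shift }0\le a\le K-m+1 .
\end{equation}

\section{Proof for Theorem~\ref{thm:second}}\label{app:second}

Let $\ell=\log(K+1/\sigma)$. Since $\lambda\le M$, we may assume $\log K\ge4$ and $\ell\epsilon_K\le1$. Set $T=\lceil\sqrt{\ell/\epsilon_K}\,\rceil$. Then $4\le\ell\le T\le2/\epsilon_K$, so $T\nu\le1$ and $Tm\le K$. Fix $k\in\{K,\dots,2K-1\}$.

\medskip
{\bf Step 1: Two coupled runs.}
Choose an $\mathcal F_k$-measurable eigenvector $\bv$ of $\bP_k\nabla^2f(\x_k)$ with eigenvalue $-\mu_k$, scaled so that $\bn=\D_k^{1/2}\bv$ is a unit vector. Define a second run, marked by primes, by replacing $\e_k$ with $\e_k-2(\bn^\top\e_k)\bn$ and keeping all other draws. Reflections preserve $N(0,\sigma^2\I)$, so the two runs have the same law. For $j\ge k$ put
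\[
\z_j=\big(\x_j-\x_j',\ \kappa\,\mathrm{diag}(\D_j-\D_j')\big)\in\R^{2d},\qquad
\bH_j=\int_0^1\nabla^2f\big(\x_j'+\tau(\x_j-\x_j')\big)\,d\tau,
\]
where $\kappa=\nu/m$ and $\mathrm{diag}$ extracts the diagonal. Then $\bH_k=\nabla^2f(\x_k)$ and
\begin{equation}\label{eq:start}
\z_{k+1}=2\sqrt{2\eta}\,(\bn^\top\e_k)\,(\bv,0).
\end{equation}
Applying \eqref{eq:move} to both runs gives
\begin{equation}\label{eq:hess}
\|\bH_j-\bH_i\|_{L^2}\lesssim s_i\qquad\text{for }k\le i\le j\le i+m .
\end{equation}
Below, products $\bP\bH$ are padded with zeros so that they act on $\R^{2d}$.

\medskip
{\bf Step 2: Each block is nearly linear.}
For $k<i\le k+1+(T-1)m$ we claim that
\begin{equation}\label{eq:block}
\E\,r(i)\lesssim s_i,\qquad r(i)\triangleq\frac{\|\z_{i+m}-(\I-\bP_k\bH_i)^m\z_i\|}{\|\z_i\|}.
\end{equation}
If $\z_i=0$, the runs agree from then on, and we set $r(i)=0$.

For $j>k$, subtracting the two updates gives $\z_{j+1}=(\I-\bP_j\bH_j)\z_j+\ba_j+\bb_j$, where
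\begin{align*}
\ba_j&=\Big(-\bP_j\big[G_j-G_j'-\bH_j(\x_j-\x_j')\big],\ 0\Big),\\
\bb_j&=\Big((\bP_j'-\bP_j)G_j'+\sqrt{2\eta}\,(\D_j^{-1/2}-\D_j'^{-1/2})\e_j,\ \ \kappa\,(G_j-G_j')\star(G_j+G_j')\Big).
\end{align*}
Since $\bH_j(\x_j-\x_j')=\nabla f(\x_j)-\nabla f(\x_j')$, we have $\E_j\ba_j=0$. For AGLD, $\ba_j=0$. In the other two cases, Assumption~\ref{as4} and independence within the batch give
\[
\E_j\|\ba_j\|^2\lesssim\frac{\|\z_j\|^2}{m^2B_j}\lesssim\frac{\|\z_j\|^2}{K}.
\]
By \eqref{eq:lip} and Assumption~\ref{as4},
\[
\|\bb_j\|\lesssim\big(K^{-3/2}/\kappa+\kappa\big)\big(\|G_j\|+\|G_j'\|+\|\e_j\|\big)\|\z_j\| .
\]
As $\kappa^2\asymp1/(mK)\gtrsim K^{-3/2}$, this yields $\E_j\|\bb_j\|^2\lesssim\kappa^2\|\z_j\|^2$.

The quantities $\|\bP_j\bH_j\|$, $K^{-1/2}$ and $\kappa$ are all $O(1/m)$. Hence $\E_j\|\z_{j+1}\|^2\le(1+O(1/m))\|\z_j\|^2$, and so $\E_i\|\z_j\|^2\lesssim\|\z_i\|^2$ throughout the block. Unrolling the recursion,
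\[
\z_{i+m}-(\I-\bP_k\bH_i)^m\z_i=\sum_{j=i}^{i+m-1}(\I-\bP_k\bH_i)^{i+m-1-j}\big[(\bP_k\bH_i-\bP_j\bH_j)\z_j+\ba_j+\bb_j\big].
\]
The matrix powers are $\mathcal F_i$-measurable and have norm $O(1)$. Use Cauchy--Schwarz for the first term in the bracket, orthogonality for the $\ba_j$, and the triangle inequality for the $\bb_j$:
\[
\E_i\,r(i)\lesssim\sum_{j=i}^{i+m-1}\big(\E_i\|\bP_k\bH_i-\bP_j\bH_j\|^2\big)^{1/2}+\sqrt{m/K}+m\kappa .
\]
By \eqref{eq:drift} and \eqref{eq:hess}, the right side has expectation $O(s_i+T\nu^2+\nu)=O(s_i)$. This proves \eqref{eq:block}.

\medskip
{\bf Step 3: Curvature is bounded by path length.}
Let $i_0=k$ and $i_t=k+1+(t-1)m$ for $t\ge1$. Put $\A_t=(\I-\bP_k\bH_{i_t})^m$ and $\bu_t=\z_{i_t}$. By \eqref{eq:start}, $\bu_1\ne0$ almost surely and $\A_0\bu_1=(1+\mu_k)^m\bu_1$. Telescoping the difference of powers gives $\|\A_t-\A_{t-1}\|\lesssim\|\bH_{i_t}-\bH_{i_{t-1}}\|$.

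Every $\A_t$ is self-adjoint for the inner product on $\R^{2d}$ whose Gram matrix has diagonal blocks $(m\bP_k)^{-1}$ and $\I$. On $\Omega=\Omega_k\cap\{\lambda(\x_k)>0\}$, its norm $|\cdot|$ is within constant factors of $\|\cdot\|$, by \eqref{eq:mom} and \eqref{eq:good}. Let $Q=|\bu_{T+1}|/|\bu_1|$ on $\Omega$, and let $Q=1$ elsewhere. Lemma~\ref{lem:growth} gives
\begin{equation}\label{eq:path}
m\mu_k\mathbf 1_\Omega\le\big((1+\mu_k)^m-1\big)\mathbf 1_\Omega\le Q^{1/T}-1+O(1)\sum_{t=1}^T\big(\|\bH_{i_t}-\bH_{i_{t-1}}\|+r(i_t)\big).
\end{equation}

A crude bound on $Q$ suffices. Each step changes $\z_j$ by $O(1)$ in mean, so $\E\|\bu_{T+1}\|\lesssim K$. On $\Omega$ we have $\|\bv\|\gtrsim K^{-1/2}$. Thus \eqref{eq:start} gives $\|\bu_1\|\gtrsim\sigma K^{-1/2}|g|$ there, with $g$ standard normal. Since $\E|g|^{-1/2}<\infty$, Cauchy--Schwarz gives $\E Q^{1/4}\lesssim1+(K^{3/2}/\sigma)^{1/4}\le e^{O(\ell)}$. By Jensen's inequality and $T\ge\ell\ge4$,
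\[
\E Q^{1/T}\le(\E Q^{1/4})^{4/T}\le1+O(\ell/T).
\]
Take expectations in \eqref{eq:path}, and use \eqref{eq:good}, \eqref{eq:mu}, \eqref{eq:hess} and \eqref{eq:block}:
\[
\E\,\lambda(\x_k)\lesssim\frac1K+\frac\ell T+\sum_{t=0}^Ts_{i_t}.
\]
Averaging over $k$ with \eqref{eq:avg} gives $\E\lambda(\x_R)\lesssim\ell/T+T\epsilon_K\lesssim\sqrt{\ell\epsilon_K}$. \qed

\section{Proof for Proposition~\ref{prop:general}}\label{app:general}

Let $T=\lceil c_1\gamma^{-1}\log K\rceil$ and $N=Tm$, with $c_1$ a large constant. Since $\sigma\lesssim1$, the claim is trivial unless $\log K\ge4$ and $T^3\epsilon_K\le1$. We may therefore assume $N\le K$. Fix $k\in\{K,\dots,2K-1\}$ and work on $\Omega=\Omega_k\cap\{\lambda(\x_k)\ge\gamma\}$. There $\gamma\lesssim m\mu_k\lesssim1$, so $(1+\mu_k)^{-m}\gtrsim1$ and, for large $c_1$, $(1+\mu_k)^{-N}\le1/K$.

Let $\bv$ be an $\mathcal F_k$-measurable unit \emph{left} eigenvector of $\bP_k\nabla^2f(\x_k)$ for $-\mu_k$, and let $X_j=\bv^\top(\x_j-\x_k)$. Expanding $\nabla f$ at $\x_k$ gives
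\begin{gather*}
X_{j+1}=(1+\mu_k)X_j-\bv^\top\bP_k\nabla f(\x_k)+\bv^\top\w_j+O(Y_j),\\
Y_j\triangleq\|\x_j-\x_k\|^2/m+\|\bP_j-\bP_k\| .
\end{gather*}
Multiply by $\omega_j=(1+\mu_k)^{k-j-1}\le1$ and sum over $k\le j<k+N$. With $W=\sum_j\omega_j\bv^\top\w_j$ and an $\mathcal F_k$-measurable number $W_0$, we obtain
\begin{equation}\label{eq:disc}
|W-W_0|\lesssim Z_k\triangleq\|\x_{k+N}-\x_k\|/K+\sum_jY_j .
\end{equation}

We bound the left side from below in mean. Put $\Theta=K^{-1}\sum_j\omega_j^2$. The first $m$ terms give $\Theta\gtrsim\nu^2$. The Gaussian part of $\w_j$ and Jensen's inequality give
\[
\E_k(\bv^\top\w_j)^2\ge2\eta\sigma^2/\E_k\|\D_j\|\gtrsim\sigma^2/K ,
\]
so $\E_kW^2\gtrsim\sigma^2\Theta$. Burkholder's inequality states that real martingale differences $V_j$ satisfy $\E(\sum V_j)^4\le c\,\E(\sum V_j^2)^2$ with an absolute constant $c$ \citep{burkholder}. With \eqref{eq:mom} and Minkowski's inequality, it gives $\E_kW^4\lesssim\Theta^2$. Since $\E_kW=0$, we have $|W_0|\le\E_k|W-W_0|$. H\"older's inequality now yields
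\[
2\,\E_k|W-W_0|\ge\E_k|W|\ge\frac{(\E_kW^2)^{3/2}}{(\E_kW^4)^{1/2}}\gtrsim\sigma^3\nu .
\]
Together with \eqref{eq:disc}, this shows $\sigma^3\nu\Pr(\Omega)\lesssim\E Z_k$.

By \eqref{eq:move} and \eqref{eq:avg}, the average over $k$ of $\E\|\x_{k+a}-\x_k\|^2$ is $O(T^2\epsilon_K^2)$ for every $0\le a\le N$. With \eqref{eq:drift}, the average of $\E Z_k$ is therefore $O(T\epsilon_K/K+T^3\epsilon_K^2+T^2\nu^2)=O(T^3\epsilon_K^2)$. Hence
\[
\Pr(\lambda(\x_R)\ge\gamma)\lesssim\frac1K+\frac{T^3\epsilon_K^2}{\sigma^3\nu}\lesssim\frac{\epsilon_K\log^4K}{(\sigma\gamma)^3},
\]
as claimed. \qed

\section{Proof for Theorem~\ref{thm:lower}}

In the example, the iterate slides down a gentle slope while three transverse directions take turns being unstable. Each becomes stable again before the noise in it has grown large. The construction is in the spirit of the chains of saddles of \citet{du} and of delayed loss of stability \citep{neishtadt}.

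\medskip
{\bf Step 1: The function.}
Write $\x=(\phi,\y,\z)\in\R\times\R^3\times\R^{d-4}$, and let $a_i(\phi)=\cos(\phi+2\pi i/3)$ for $i=1,2,3$. These three numbers sum to zero, and $\min_ia_i\le-\frac12$. Fix a smooth, compactly supported $g$ with $g(t)=-t$ on $[0,2]$. Define
\[
f(\x)=g(\theta\phi)+U(\phi,\y)+\sqrt{1+\|\z\|^2},\qquad U(\phi,\y)=\sum_{i=1}^3a_i(\phi)(1-\cos y_i),
\]
where $\theta=c_2/\log d$ and $c_2=c_2(\eta,\delta)$ is chosen in Step 3. For $\theta\le1$, Assumption~\ref{as1} holds with absolute constants. We take $M\ge2$.

Consider a stationary point of $U$ with positive semidefinite Hessian. If $a_i\ne0$, stationarity gives $\sin y_i=0$. If $a_i=0$, the diagonal entry $a_i\cos y_i$ of the Hessian vanishes. Then the entry $a_i'\sin y_i$ in the same row vanishes too, and again $\sin y_i=0$. So the Hessian is diagonal.

Since $a_i\cos y_i\ge0$ and the $a_i$ take both signs, the $\cos y_i$ take both signs. Hence $U(\cdot,\y)=\pm2a_l$ for some $l$. Stationarity in $\phi$ gives $|a_l|=1$ and $|a_i|=\frac12$ for $i\ne l$. All four diagonal entries are thus nonzero, and the Hessian is positive definite.

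It follows that the continuous periodic function $\|\nabla U\|+|\lambda_{\min}(\nabla^2U)|$ has a positive minimum. The term $g(\theta\phi)$ changes the gradient and the Hessian by $O(\theta)$. At a stationary point of $f$ we have $\z=0$, where the $\z$-block of the Hessian is $\I$. So for large $d$, every stationary point of $f$ has $|\lambda_{\min}(\nabla^2f)|\ge\gamma_0$, with $\gamma_0$ an absolute constant.

If $\|\y\|\le1$, some diagonal entry $a_i\cos y_i$ is at most $-\frac14$, so $\lambda(\x)\ge\frac14$. ASG keeps $\y=0$ forever, which proves (a).

\medskip
{\bf Step 2: Large noise.}
Let $\sigma\ge d^{-1/4}$ and $k\le d^{1/4}$. We have $\D_k\preceq(\delta+L^2)k\I$. Given $\mathcal F_k$, the coordinates of $\z_{k+1}$ are therefore independent Gaussians with variances $\gtrsim d^{-3/4}$. A Gaussian $Z$ of variance $\tau^2$ and any mean satisfies $\E e^{-Z^2}\le(1+2\tau^2)^{-1/2}$. Hence, for some $c>0$,
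\[
\Pr(\|\z_{k+1}\|\le1)\le e\,\E e^{-\|\z_{k+1}\|^2}\le e^{1-cd^{1/4}} .
\]
If $\|\z\|>1$, then $\|\nabla f(\x)\|>\frac12$. The first iterate has $\y=0$. A union bound proves (c).

\medskip
{\bf Step 3: Small noise.}
Let $\sigma<d^{-1/4}$ and $h_j=\eta(\delta j)^{-\alpha/2}$. Let $N$ be the largest integer with $\sum_{j\le N}h_j\le\theta^{-2}$, so that $N\asymp\theta^{-p}$. With probability tending to one, the noise injected into each of the first four coordinates has size at most $d^{-1/5}$ in each of the first $N$ steps. On this event we show by induction that
\[
\|\y_k\|\le\theta\quad\text{and}\quad0\le\phi_k\le2/\theta\qquad\text{for }k\le N,
\]
which completes the proof of (b). The implied constants below do not depend on $c_2$, provided $d$ is large.

Suppose the bounds hold up to some $k<N$, and let $j\le k$. The first four partial derivatives of $f$ at $\x_j$ are $O(\theta)$, and $\partial_\phi f(\x_j)=-\theta+O(\theta^2)$. The corresponding entries of $\D_j$ are thus $\delta j(1+O(\theta^2))$. Also $\theta^2\lesssim h_j\lesssim1$, so $d^{-1/5}\le h_j\theta^2$. Therefore
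\begin{align*}
\phi_{j+1}-\phi_j&=h_j\theta\,(1+O(\theta)),\\
[\y_{j+1}]_i&=(1-t_{ij})[\y_j]_i+O(d^{-1/5}),\qquad t_{ij}=h_ja_i(\phi_j)+O(h_j\theta^2).
\end{align*}
The first line gives $0\le\phi_{k+1}\le2/\theta$. With Taylor's formula, it also gives
\[
t_{ij}=\theta^{-1}\big[\sin(\phi_{j+1}+2\pi i/3)-\sin(\phi_j+2\pi i/3)\big]+O(h_j\theta).
\]
Hence the sum of $t_{ij}$ over any interval of indices $j\le k$ is $O(1/\theta)$.

Apart from $O(1)$ initial indices, whose factors $1-t_{ij}$ are bounded, we have $h_j\le\frac12$ and so $0\le1-t_{ij}\le e^{-t_{ij}}$. Every product of consecutive factors therefore has absolute value at most $e^{c_3/\theta}$, with $c_3=c_3(\eta,\delta)$. Choose $c_2=10c_3$, so that this bound is $d^{1/10}$. Since $\y_1=0$, we get $\|\y_{k+1}\|=O(Nd^{1/10-1/5})\le\theta$ for large $d$. This closes the induction. \qed

\end{document}
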